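# The Optimal Exponential Rate for Tensor Random Projection with Dependent Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor random projection compresses a vector in $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_N}$ by taking linear combinations of rank-one measurements. We determine how many real rank-one measurements are needed when they may be dependent and may be combined with arbitrary coefficients. For fixed distortion $\epsilon\le 1/2$ and failure probability $\delta\le 1/4$, the smallest number that yields a distributional Johnson–Lindenstrauss map is
$$\exp\Big(\sum_{n=1}^N\big(1+\log d_n-H_{d_n}\big)\pm O(\sqrt N)\Big),$$
where $H_q$ is the $q$th harmonic number. As the modes grow, the cost per mode tends to $e^{1-\gamma}\approx1.526$, where $\gamma$ is Euler's constant. For independent replicates with centered isotropic real factors, the best cost per mode tends to about $2.074$. Dependence between replicates therefore gives an exponential saving, and we identify its exact rate. The lower bound follows from a noncommutative Khintchine inequality for complex Gaussian series, which we prove with the sharp constant at every positive exponent.

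## 1 Introduction

Sun, Guo, Tropp and Udell [1] proposed the *tensor random projection* (TRP) as a dimension reduction map with small storage. Each output coordinate is the inner product of the input with a random rank-one tensor of order $N$. To improve accuracy without enlarging the range $k$, they also introduced TRP(T), a normalized sum of $T$ independent replicates. This map makes $kT$ rank-one measurements.

The known guarantees for such maps require exponentially many measurements in $N$. One may hope that independence is to blame. Variance reduction often works by correlating samples, and sums of correlated rank-one tensors can cancel in powerful ways, as they do in fast matrix multiplication. How much can the best choice of replicates save?

We answer this question up to a factor $e^{O(\sqrt N)}$, for fixed $\epsilon\le1/2$ and $\delta\le1/4$. Independent real replicates turn out to be exponentially suboptimal, and a simple dependent design does better. Our main result is that no design improves on its exponential rate. The lower bound allows any joint distribution of the measurements and any coefficients, however ill-conditioned.

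**Dimension Reduction Map.** Let $d=\prod_{n=1}^Nd_n$, with every $d_n\ge2$. A random linear map $f:\mathbb R^d\to\mathbb R^k$ is an *$(\epsilon,\delta)$-JL map* if
$$\mathbb P\big(\,\big|\|f(\mathbf x)\|^2-\|\mathbf x\|^2\big|>\epsilon\|\mathbf x\|^2\big)\le\delta\qquad\text{for every }\mathbf x\in\mathbb R^d .$$
We do not assume that $f$ is an isometry in expectation.

Most earlier work treats specific distributions. Rakhshan and Rabusseau [2] analyze sums of independent rank-one tensors of any order. Ahle et al. [3] prove upper bounds for the TRP, and lower bounds for sign factors at small failure probability. Subspace guarantees with a factor $2^{O(N)}$ appear in [4, 5]. Meyer and Avron [6] show that complex factors have exponentially smaller worst-case variance than real ones, and complex spherical factors are also studied in [4]. Tree and tensor-train sketches [3, 7] have size polynomial in $N$, but they are not short sums of rank-one measurements.

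The closest lower bound is due to Meyer, Swartworth and Woodruff [8]. They test against a random rank-one tensor, as we do, and obtain exponential lower bounds for adaptive rank-one queries. They assume that the queries are not too ill-conditioned, which limits cancellation. We need no such assumption, and for JL maps we find the exact exponent. Appendix B treats adaptive queries.

Our main tool belongs to the family of noncommutative Khintchine inequalities initiated by Lust-Piquard [9]. Sharp constants were found by Buchholz [10] for even moments, and by Haagerup and Musat [11] for the lower bound in the trace norm. We need a sharp upper bound for moments slightly below the second. To our knowledge, Lemma 3.1 is new for non-integer $p$.

### 1.1 Notation

Vectors and matrices are bold, and $[N]=\{1,\dots,N\}$. A *rank-one tensor* has the form $\mathbf a_1\otimes\cdots\otimes\mathbf a_N$. Real linear maps are extended complex-linearly to $\mathbb C^d$. A standard complex Gaussian vector has independent, circularly symmetric entries with $\mathbb E|u_a|^2=1$.

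We regard a linear map $f:\mathbb C^d\to\mathbb C^k$ as an array $f(j;i_1,\dots,i_N)$. For $S\subseteq[N]$, the *flattening* $\mathbf F_S$ arranges this array as a matrix with row index $(j,(i_n)_{n\in S})$ and column index $(i_n)_{n\notin S}$. All flattenings have the same Frobenius norm $\|f\|_F$.

With $\psi$ the digamma function, set
$$\kappa(q)=1+\log q-H_q,\qquad \kappa_{\mathbb R}(q)=\log q+\psi(3/2)-\psi(q/2+1),$$
$$K=\sum_{n=1}^N\kappa(d_n),\qquad K_{\mathbb R}=\sum_{n=1}^N\kappa_{\mathbb R}(d_n).$$
The numbers $\kappa(q)$ and $\kappa_{\mathbb R}(q)$ equal $\mathbb E\,Y\log Y$, where $Y=q|\theta_1|^2$ and $\boldsymbol\theta$ is uniform on the unit sphere of $\mathbb C^q$ or $\mathbb R^q$, respectively. Quantities of this form govern the sample size in importance sampling [12]. In quantum information, $\kappa(q)$ is the maximal subentropy [13].

## 2 Tensor Random Projection with Dependent Replicates

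Normalized to be an isometry in expectation, the map TRP(T) of [1] is
$$f(\mathbf x)=\frac1{\sqrt{kT}}\sum_{t=1}^T\big(\mathbf A_1^{(t)}\odot\cdots\odot\mathbf A_N^{(t)}\big)^\top\mathbf x. \tag{2.1}$$
Here $\odot$ is the Khatri–Rao product. The matrices $\mathbf A_n^{(t)}\in\mathbb R^{d_n\times k}$ are independent, and their columns are centered and isotropic.

We consider a much larger class. A map has *$M$ terms* if
$$f(\mathbf x)=\sum_{t=1}^M\langle\mathbf a_{1t}\otimes\cdots\otimes\mathbf a_{Nt},\mathbf x\rangle\,\mathbf b_t,\qquad \mathbf a_{nt}\in\mathbb R^{d_n},\ \mathbf b_t\in\mathbb R^k. \tag{2.2}$$
The joint distribution of these vectors is unrestricted. A sum of $T$ replicates has $kT$ terms, whatever their dependence and weights. Every flattening of (2.2) has rank at most $M$, and our lower bound uses only this fact.

**Variance Reduction by Interpolation.** Take complex vectors $\mathbf u_n=\mathbf v_n+\mathrm i\mathbf w_n$, with $\mathbf v_n,\mathbf w_n$ real. The tensor $\bigotimes_n(\mathbf v_n+z\mathbf w_n)$ is a polynomial of degree at most $N$ in $z$. Classical Lagrange interpolation gives
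$$\bigotimes_{n=1}^N\mathbf u_n=\sum_{j=0}^N\ell_j(\mathrm i)\bigotimes_{n=1}^N(\mathbf v_n+j\mathbf w_n), \tag{2.3}$$
where $\ell_0,\dots,\ell_N$ is the Lagrange basis for the nodes $0,\dots,N$. Thus $N+1$ dependent real replicates reproduce one complex measurement. We will see that this cancellation already achieves the optimal exponent.

## 3 Main Theory

In this section we state two moment inequalities and then the optimal rate. Proofs are in Appendix A. The first inequality describes the effect of contracting one mode with a Gaussian vector.

**Lemma 3.1.** *Let $\mathbf B_1,\dots,\mathbf B_q$ be complex matrices of the same size, and let $\mathbf u\in\mathbb C^q$ be standard complex Gaussian. Put*
$$\mathbf B=\sum_au_a\mathbf B_a,\qquad\mathbf R=\sum_a\mathbf B_a\mathbf B_a^*,\qquad\mathbf C=\sum_a\mathbf B_a^*\mathbf B_a .$$
*For $0<p\le1$ and for $p\ge2$,*
$$\mathbb E\operatorname{tr}(\mathbf B\mathbf B^*)^p\le\Gamma(1+p)\,\frac{\operatorname{tr}\mathbf R^p+\operatorname{tr}\mathbf C^p}{2}. \tag{3.1}$$
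*For $1\le p\le2$, the reverse inequality holds.*

Diagonal matrices give equality for every $p$. Sharpness matters here because we apply the lemma once per mode, so any loss would be raised to the power $N$.

**Lemma 3.2.** *Let $f:\mathbb C^d\to\mathbb C^k$ be a fixed linear map. Let $\boldsymbol\theta=\boldsymbol\theta_1\otimes\cdots\otimes\boldsymbol\theta_N$, where the $\boldsymbol\theta_n$ are independent and uniform on the unit spheres of $\mathbb C^{d_n}$. Define*
$$\mu(p)=\prod_{n=1}^N\frac{d_n^{\,p}\,\Gamma(1+p)\Gamma(d_n)}{\Gamma(d_n+p)}.$$
*For $0<p\le1$ and for $p\ge2$,*
$$\mathbb E\big(d\,\|f(\boldsymbol\theta)\|^2\big)^p\le\mu(p)\cdot2^{-N}\sum_{S\subseteq[N]}\operatorname{tr}(\mathbf F_S\mathbf F_S^*)^p, \tag{3.2}$$
*and for $1\le p\le2$ the reverse inequality holds. In particular, if all flattenings have rank at most $M$ and $0<p\le1$, then*
$$\mathbb E\big(d\,\|f(\boldsymbol\theta)\|^2\big)^p\le\mu(p)\,M^{1-p}\,\|f\|_F^{2p}. \tag{3.3}$$

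At $p=2$, (3.2) is an exact variance formula. Variance cannot determine the JL threshold, since rare events dominate it. Exponents just below $p=1$ can.

**Theorem 3.3.**

*(a) Let $f$ be a $(1/2,1/4)$-JL map whose flattenings all have rank at most $M$ almost surely. This includes every such JL map with $M$ terms. Then*
$$M\ge\exp\big(K-7\sqrt N\big).$$

*(b) Let $\epsilon,\delta\in(0,1)$. Put $L=\log(72/(\epsilon^2\delta))$ and $k_0=\lceil C_0\epsilon^{-2}\log(2/\delta)\rceil$, where $C_0$ is a universal constant. For every $k\ge k_0$, there is an $(\epsilon,\delta)$-JL map into $\mathbb R^k$ in which each coordinate is a linear combination of at most*
$$T=(N+1)\Big\lceil\frac{2k_0}{k}\exp\big(K+2\sqrt{NL}+L\big)\Big\rceil$$
*real rank-one measurements.*

*Consequently, for fixed $\epsilon\le1/2$ and $\delta\le1/4$, the smallest number of terms in an $(\epsilon,\delta)$-JL map is $\exp(K\pm O(\sqrt N))$. The implied constant depends only on $\epsilon$ and $\delta$.*

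The theorem also gives the trade-off between range and replicates. For such $\epsilon,\delta$ and every $k$ between $k_0$ and $e^K$, the smallest possible $T$ satisfies
$$kT=\exp\big(K\pm O(\sqrt N)\big).$$

Finally, we compare with independent replicates.

**Proposition 3.4.** *If the map (2.1) is a $(1/2,1/4)$-JL map, then $kT\ge\exp(K_{\mathbb R}-3\sqrt N)$. Conversely, if the columns are independent and uniform on the real spheres of radii $\sqrt{d_n}$, then $T=1$ and $k\ge\exp(K_{\mathbb R}+2\sqrt{NL}+L)$ give an $(\epsilon,\delta)$-JL map.*

We have $\kappa_{\mathbb R}(q)>\kappa(q)$ for every $q\ge2$, by Lemma C.2.

## 4 Comparison of Rates

Table 1 evaluates these formulas when all modes have size $q$. An entry $c$ stands for $c^{N+o(N)}$ measurements at fixed $\epsilon$ and $\delta$. The first row is what Chebyshev's inequality gives for real spherical factors.

| | $q=2$ | $q=4$ | $q=10$ | $q\to\infty$ |
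|---|---|---|---|---|
| Variance bound, $3q/(q+2)$ | 1.500 | 2.000 | 2.500 | 3.000 |
| Independent replicates, $e^{\kappa_{\mathbb R}(q)}$ | 1.359 | 1.649 | 1.883 | 2.074 |
| Optimal design, $e^{\kappa(q)}$ | 1.213 | 1.354 | 1.453 | 1.526 |

*Table 1: Growth per mode in the number of real rank-one measurements.*

For large modes, dependence saves a factor approaching $e/2$ per mode. These are asymptotic counts in exact arithmetic. The $O(\sqrt N)$ term matters at small orders, and the weights in (2.3) are large.

## 5 Conclusion

Dependent replicates reduce the cost of tensor random projection exponentially, to the rate of complex spherical measurements. No further cancellation improves this rate. Since the lower bound depends only on flattenings, it also constrains maps stored in other formats: every $(1/2,1/4)$-JL map must, with positive probability, have a flattening of rank at least $\exp(K-7\sqrt N)$.

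Two questions remain open. One is the coefficient of $\sqrt N$. The other is the exact rate for adaptive measurements with nonlinear estimators, for which Appendix B gives an exponential lower bound.

## Appendix A: Proof for Main Theorems

### Proof for Lemma 3.1

The case $p=1$ is an identity, so assume $p\ne1$. We let the covariance of $\mathbf u$ vary and apply a maximum principle.

For a positive semidefinite $q\times q$ matrix $\boldsymbol\Sigma$, let $\mathbf u$ be centered circular complex Gaussian with covariance $\boldsymbol\Sigma$. Write $\mathbf B(\mathbf u)=\sum_au_a\mathbf B_a$, and define
$$\mathbf R(\boldsymbol\Sigma)=\sum_{a,b}\Sigma_{ab}\mathbf B_a\mathbf B_b^*,\qquad\mathbf C(\boldsymbol\Sigma)=\sum_{a,b}\Sigma_{ab}\mathbf B_b^*\mathbf B_a,$$
$$h(\boldsymbol\Sigma)=\frac{\mathbb E\operatorname{tr}\big(\mathbf B(\mathbf u)\mathbf B(\mathbf u)^*\big)^p}{\Gamma(1+p)},\qquad U(\boldsymbol\Sigma)=\operatorname{tr}\mathbf R(\boldsymbol\Sigma)^p+\operatorname{tr}\mathbf C(\boldsymbol\Sigma)^p.$$
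Both $h$ and $U$ are continuous and homogeneous of degree $p$.

If $\boldsymbol\Sigma=\mathbf w\mathbf w^*$, then $\mathbf u=\zeta\mathbf w$ for a standard complex Gaussian scalar $\zeta$, and $\mathbb E|\zeta|^{2p}=\Gamma(1+p)$. Hence
$$2h=U\quad\text{on matrices of rank one.} \tag{A.1}$$

Suppose $\boldsymbol\Sigma$ has rank $r\ge1$ and nonzero eigenvalues $s_1,\dots,s_r$. Write $\boldsymbol\Sigma=\mathbf V\mathbf V^*$ with $\mathbf V^*\mathbf V=\operatorname{diag}(s_1,\dots,s_r)$. Define
$$\mathcal DF(\boldsymbol\Sigma)=\sum_{\mathbf H}\frac{\mathrm d^2}{\mathrm dt^2}F\big(\mathbf V(\mathbf I+t\mathbf H)\mathbf V^*\big)\Big|_{t=0},$$
where $\mathbf H$ runs over a Frobenius-orthonormal basis of the $r\times r$ Hermitian matrices. The sum does not depend on the basis. This operator is suggested by isotropic weak measurement in quantum mechanics [14], although we use no result from that theory.

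Such a basis is also an orthonormal basis of $\mathbb C^{r\times r}$ over $\mathbb C$. Therefore
$$\sum_{\mathbf H}\Big|\sum_{a,b}H_{ab}z_{ab}\Big|^2=\sum_{a,b}|z_{ab}|^2\qquad\text{for all complex }z_{ab}. \tag{A.2}$$

In Steps 1 and 2, we replace the coefficient matrices by $\sum_bV_{ba}\mathbf B_b$, for $a\in[r]$. This lets us assume $\boldsymbol\Sigma=\mathbf V=\mathbf I_r$.

**Step 1: $\mathcal Dh=p(p-1)h$.** The Gaussian density with covariance $\mathbf I+t\mathbf H$ is
$$\pi^{-r}\det(\mathbf I+t\mathbf H)^{-1}\exp\big(-\mathbf u^*(\mathbf I+t\mathbf H)^{-1}\mathbf u\big).$$
Differentiate twice at $t=0$ and sum over $\mathbf H$. The result is a polynomial times $e^{-\|\mathbf u\|^2}$. It is a radial function of $\mathbf u$, because unitary conjugation carries one orthonormal basis of Hermitian matrices to another.

Let $\phi$ be any continuous function on $\mathbb C^r$ that is positively homogeneous of degree $2p$. Differentiating under the integral and passing to polar coordinates gives $\mathcal D\,\mathbb E\phi(\mathbf u)=c\,\mathbb E\phi(\mathbf u)$, where $c$ depends only on $r$ and $p$.

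To find $c$, take $\phi(\mathbf u)=|u_1|^{2p}$. Its expectation is $\Gamma(1+p)(1+tH_{11})^p$, and $\sum_{\mathbf H}H_{11}^2=1$. Thus $c=p(p-1)$.

**Step 2: $\mathcal DU\le p(p-1)U$ for $p<1$ and $p\ge2$, with the reverse inequality for $1<p\le2$.** We may assume that some $\mathbf B_a$ is nonzero. All $\mathbf B_a$ map into the range of $\mathbf R$. After restricting to this range, $\mathbf R$ is positive definite. Work in its eigenbasis, with eigenvalues $\lambda_i$.

Put $g(x)=x^{p-1}$, and let $g^{[1]}$ denote its divided difference. Lemma C.1 and (A.2) give
$$\mathcal D\operatorname{tr}\mathbf R^p=p\sum_{a,b}\sum_{i,j}g^{[1]}(\lambda_i,\lambda_j)\,\big|(\mathbf B_a\mathbf B_b^*)_{ij}\big|^2=p\operatorname{tr}\big(\mathbf P\,Dg_{\mathbf Q}(\mathbf P)\big). \tag{A.3}$$
Here $\mathbf P$ is the block matrix $(\mathbf B_a\mathbf B_b^*)_{a,b\in[r]}$, we set $\mathbf Q=\mathbf I_r\otimes\mathbf R$, and $Dg_{\mathbf Q}$ is the derivative of the matrix function $g$ at $\mathbf Q$.

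Let $\mathbf W$ be the vertical stack of the $\mathbf B_a$. Then $\mathbf P=\mathbf W\mathbf W^*$ and $\mathbf C=\mathbf W^*\mathbf W$. Also, the diagonal blocks of $\mathbf P$ sum to $\mathbf R$. Hence
$$\operatorname{tr}\mathbf P^p=\operatorname{tr}\mathbf C^p,\qquad\operatorname{tr}(\mathbf P\mathbf Q^{p-1})=\operatorname{tr}\mathbf R^p. \tag{A.4}$$

We claim that for $p<1$ and $p\ge2$,
$$\operatorname{tr}\big(\mathbf P\,Dg_{\mathbf Q}(\mathbf P)\big)\le\operatorname{tr}\mathbf P^p+(p-2)\operatorname{tr}(\mathbf P\mathbf Q^{p-1}), \tag{A.5}$$
and that the reverse holds for $1<p\le2$. We prove this for every positive semidefinite $\mathbf P$. Both sides are continuous in $\mathbf P$, so it suffices to treat positive definite $\mathbf P$.

- *Case $p\in(0,1)\cup[2,3]$.* The function $g$ is operator convex, so $g(\mathbf P)\succeq g(\mathbf Q)+Dg_{\mathbf Q}(\mathbf P-\mathbf Q)$. Since $Dg_{\mathbf Q}(\mathbf Q)=(p-1)\mathbf Q^{p-1}$, this says
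$$Dg_{\mathbf Q}(\mathbf P)\preceq\mathbf P^{p-1}+(p-2)\mathbf Q^{p-1}.$$
Take the trace against $\mathbf P$.

- *Case $1<p\le2$.* The function $g$ is operator concave, and the same argument gives the reverse inequality.

- *Case $p>3$.* The derivative $g'$ is convex, so $g^{[1]}(x,y)\le(g'(x)+g'(y))/2$. The left side of (A.5) is therefore at most $(p-1)\operatorname{tr}(\mathbf P^2\mathbf Q^{p-2})$. The weighted AM–GM inequality gives
$$(p-1)x^2y^{p-2}\le x^p+(p-2)xy^{p-1}.$$
Apply this to each eigenvalue $x$ of $\mathbf P$ and $y$ of $\mathbf Q$. Multiply by the squared modulus of the inner product of the corresponding eigenvectors, and sum.

For $p<1$ and $p\ge2$, equations (A.3)–(A.5) yield
$$\mathcal D\operatorname{tr}\mathbf R^p\le p\operatorname{tr}\mathbf C^p+p(p-2)\operatorname{tr}\mathbf R^p.$$
The same argument for the transposes $\mathbf B_a^\top$ yields
$$\mathcal D\operatorname{tr}\mathbf C^p\le p\operatorname{tr}\mathbf R^p+p(p-2)\operatorname{tr}\mathbf C^p.$$
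Their sum is $\mathcal DU\le p(p-1)U$. For $1<p\le2$, all three inequalities reverse.

**Step 3: a comparison function.** Put $J(\boldsymbol\Sigma)=\operatorname{tr}\boldsymbol\Sigma^p$ if $p<1$, and $J(\boldsymbol\Sigma)=(\operatorname{tr}\boldsymbol\Sigma)^p$ if $p>1$. We claim that
$$\mathcal DJ<p(p-1)J\quad\text{on matrices of rank at least two.} \tag{A.6}$$

For $p<1$, Lemma C.1 and (A.2) give $\mathcal DJ=p\sum_{i,j}s_is_j\,g^{[1]}(s_i,s_j)$. The diagonal terms sum to $p(p-1)J$. The other terms are negative, because $g'<0$.

For $p>1$, we have $\mathcal DJ=p(p-1)(\sum_is_i)^{p-2}\sum_is_i^2$, and $\sum_is_i^2<(\sum_is_i)^2$.

**Step 4: the maximum principle.** To prove (3.1), let $Z=2h-U$. To prove the reverse inequality for $1<p\le2$, let $Z=U-2h$. In either case, Steps 1 and 2 give $\mathcal DZ\ge p(p-1)Z$.

The ratio $Z/J$ attains its maximum $\beta$ on the compact set of positive semidefinite matrices of trace one, say at $\boldsymbol\Sigma_0$. Suppose $\beta>0$. By (A.1), $\boldsymbol\Sigma_0$ has rank at least two.

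By homogeneity, $Z-\beta J\le0$ on the whole positive semidefinite cone, with equality at $\boldsymbol\Sigma_0$. Each second derivative in $\mathcal D(Z-\beta J)(\boldsymbol\Sigma_0)$ is therefore nonpositive. At $\boldsymbol\Sigma_0$, (A.6) now gives
$$p(p-1)Z\le\mathcal DZ\le\beta\,\mathcal DJ<p(p-1)\beta J=p(p-1)Z,$$
a contradiction. Hence $Z\le0$ everywhere, and taking $\boldsymbol\Sigma=\mathbf I$ proves the lemma. ∎

### Proof for Lemma 3.2

Write $\Phi(f)=2^{-N}\sum_S\operatorname{tr}(\mathbf F_S\mathbf F_S^*)^p$. Let $f^{\mathbf u}$ be the map of order $N-1$ obtained by inserting a standard complex Gaussian vector $\mathbf u$ into the last mode.

Fix $S\subseteq[N-1]$. The $S$-flattening of $f^{\mathbf u}$ is $\sum_au_a\mathbf B_a$, where $\mathbf B_a$ is the $S$-flattening of the slice $i_N=a$. Up to reordering rows and columns, $\mathbf F_S$ places the $\mathbf B_a$ side by side, and $\mathbf F_{S\cup\{N\}}$ stacks them vertically. Their nonzero squared singular values are therefore the nonzero eigenvalues of $\mathbf R$ and of $\mathbf C$, respectively.

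Apply Lemma 3.1 and average over $S$. For $p\le1$ or $p\ge2$, this gives $\mathbb E\,\Phi(f^{\mathbf u})\le\Gamma(1+p)\Phi(f)$. A map of order zero is a vector $\mathbf y$, and $\Phi(\mathbf y)=\|\mathbf y\|^{2p}$. By induction, for independent standard complex Gaussian vectors $\mathbf u_n$,
$$\mathbb E\|f(\mathbf u_1\otimes\cdots\otimes\mathbf u_N)\|^{2p}\le\Gamma(1+p)^N\Phi(f).$$
The length of $\mathbf u_n$ is independent of its direction, and $\mathbb E\|\mathbf u_n\|^{2p}=\Gamma(d_n+p)/\Gamma(d_n)$. Dividing by these moments proves (3.2). For $1\le p\le2$, every inequality reverses.

If $\mathbf F_S$ has rank at most $M$ and $p\le1$, Hölder's inequality gives $\operatorname{tr}(\mathbf F_S\mathbf F_S^*)^p\le M^{1-p}\|f\|_F^{2p}$. This proves (3.3). ∎

### Proof for Theorem 3.3(a)

Since $K\le N$ and $M\ge1$, we may assume $N>9$. We first use a Gaussian input to bound $\|f\|_F$. We then test $f$ on a complex rank-one input.

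Let $\mathcal A$ be the event $\|f\|_F^2<2^{12}d$. Let $\mathbf g\in\mathbb R^d$ be standard Gaussian and independent of $f$. For fixed $f$ outside $\mathcal A$, Markov's inequality and Lemma C.4(i) give
$$\mathbb P_{\mathbf g}\big(\|f(\mathbf g)\|^2\le2\|\mathbf g\|^2\big)\le\mathbb P\big(\|\mathbf g\|^2>8d\big)+\mathbb P_{\mathbf g}\big(\|f(\mathbf g)\|^2\le16d\big)\le\tfrac18+\tfrac18.$$
By the JL property, the left side has average at least $3/4$ over $f$. Therefore $\mathbb P(\mathcal A^c)\le1/3$.

Now draw $\boldsymbol\theta$ as in Lemma 3.2, independently of $f$. Because $f$ is real,
$$\|f(\boldsymbol\theta)\|^2=\|f(\operatorname{Re}\boldsymbol\theta)\|^2+\|f(\operatorname{Im}\boldsymbol\theta)\|^2 .$$
One of $\operatorname{Re}\boldsymbol\theta$ and $\operatorname{Im}\boldsymbol\theta$ has squared norm at least $1/2$. Applying the JL property to that vector shows that $\|f(\boldsymbol\theta)\|^2\ge1/4$ with probability at least $3/4$. This event and $\mathcal A$ hold together with probability at least $5/12$.

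Take $p=1-s$ with $0<s<1$. By (3.3), applied conditionally on $f$, and Lemma C.2,
$$\frac5{12}\cdot\frac14\le\mathbb E\big[\mathbf 1_{\mathcal A}\|f(\boldsymbol\theta)\|^{2p}\big]\le2^{12}M^s\mu(1-s)\le2^{12}M^se^{-sK+Ns^2}.$$
Since $\log(2^{12}\cdot48/5)<11$, we obtain $\log M\ge K-Ns-11/s$. The choice $s=3/\sqrt N$ completes the proof. ∎

### Proof for Theorem 3.3(b)

**Step 1: complex measurements.** Fix a real unit vector $\mathbf x$. Let $Y=d\,|\boldsymbol\theta^\top\mathbf x|^2$, with $\boldsymbol\theta$ as in Lemma 3.2. Then $\mathbb EY=1$.

We also have $\mathbb EY^p\le\mu(p)$ for $p\ge1$, by a standard argument (compare [3]). Suppose $\mathbf X$ has $d_n$ columns and $\|\mathbf X\|_F=1$. By the singular value decomposition, $d_n\|\mathbf X\boldsymbol\theta_n\|^2$ is a convex combination of variables distributed as $d_n|(\boldsymbol\theta_n)_1|^2$. By convexity, its $p$th moment is at most the $n$th factor of $\mu(p)$. Contracting the modes one at a time proves the bound.

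Let $Y_1,\dots,Y_m$ be independent copies of $Y$, and take $p=1+s$ with $s=\min\{1,\sqrt{L/N}\}$. Since $|Y-1|\le\max\{Y,1\}$, we have $\mathbb E|Y-1|^p\le2\mu(p)$. Markov's inequality with Lemmas C.2 and C.3 gives
$$\mathbb P\Big(\Big|\frac1m\sum_{j=1}^mY_j-1\Big|>\frac\epsilon3\Big)\le\frac{36}{\epsilon^2}\,m^{-s}e^{sK+Ns^2}. \tag{A.7}$$
Our choice of $s$ satisfies $Ns+L/s\le2\sqrt{NL}+L$. Hence (A.7) is at most $\delta/2$ whenever
$$m\ge m_0:=\exp\big(K+2\sqrt{NL}+L\big).$$

**Step 2: reduction to range $k$.** Put $b=\lfloor k/k_0\rfloor$, so that $b\ge k/(2k_0)$. Let $m'=\lceil m_0/b\rceil$ and $m=bm'$. Draw independent copies $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(m)}$ of $\boldsymbol\theta$.

Divide the numbers $\sqrt{d/m}\,(\boldsymbol\theta^{(j)})^\top\mathbf x$ into $b$ groups of size $m'$. Place the real and imaginary parts of each group in one column of a matrix $\mathbf Z(\mathbf x)\in\mathbb R^{2m'\times b}$. Then $\mathbf Z$ is real-linear in $\mathbf x$, and $\|\mathbf Z(\mathbf x)\|_F^2=m^{-1}\sum_jY_j$.

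Let $\mathbf G\in\mathbb R^{k_0\times2m'}$ be an independent matrix with independent $\mathcal N(0,1/k_0)$ entries. Define $f(\mathbf x)$ as the vectorization of $\mathbf G\mathbf Z(\mathbf x)$, padded with zeros to length $k$. By Step 1 and Lemma C.4(ii), with probability at least $1-\delta$,
$$(1-\epsilon/3)^2\le\|f(\mathbf x)\|^2\le(1+\epsilon/3)^2 .$$
So $f$ is an $(\epsilon,\delta)$-JL map.

Each coordinate of $f$ is a real combination of the real and imaginary parts of $m'$ complex rank-one measurements. By (2.3), it is a combination of $(N+1)m'\le T$ real rank-one measurements.

Taking $k=k_0$ and combining with part (a) gives the last assertion of the theorem. ∎

### Proof for Proposition 3.4

Since $K_{\mathbb R}\le N$, we may assume $N\ge4$ for the lower bound. Put $s=1/\sqrt N$ and $p=1-s$, so that $1\le2p\le2$.

Let $\mathbf x$ be a product of independent uniform real unit vectors, independent of $f$. Let $\mathbf a_{jt}$ be the rank-one tensor used by coordinate $j$ of replicate $t$. We use subadditivity of $y\mapsto y^p$ across coordinates, and Lemma C.3 across replicates conditionally on $\mathbf x$. This gives
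$$\mathbb E\|f(\mathbf x)\|^{2p}\le2(kT)^{-p}\sum_{j,t}\mathbb E|\langle\mathbf a_{jt},\mathbf x\rangle|^{2p}.$$

With $\mu_{\mathbb R}$ as in Lemma C.2, each expectation on the right equals $\mu_{\mathbb R}(p)\,\mathbb E(\|\mathbf a_{jt}\|^2/d)^p$. This is at most $\mu_{\mathbb R}(p)$, by isotropy and Jensen's inequality. The JL property makes the left side at least $3/8$. Thus
$$\tfrac38\le2(kT)^se^{-sK_{\mathbb R}+Ns^2},$$
and $\log(kT)\ge K_{\mathbb R}-(1+\log(16/3))\sqrt N\ge K_{\mathbb R}-3\sqrt N$.

The converse is Step 1 of the preceding proof, with real spheres in place of complex ones. ∎

## Appendix B: Application to Adaptive Sketching

Inequality (3.3) also controls the entire span of a collection of rank-one tensors. This lets us carry out an argument of the type used in [8] without a conditioning assumption.

**Corollary B.1.** *Let $\boldsymbol\Pi$ be the orthogonal projector onto the span of any $M$ real rank-one tensors. For $\boldsymbol\theta$ as in Lemma 3.2, $0<p\le1$ and $\tau>0$,*
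$$\mathbb P\big(d\,\|\boldsymbol\Pi\boldsymbol\theta\|^2\ge\tau\big)\le M\,\mu(p)\,\tau^{-p}.$$

*Proof.* Every row of $\boldsymbol\Pi$ lies in the given span, so $\boldsymbol\Pi$ has $M$ terms in the sense of (2.2). Also $\|\boldsymbol\Pi\|_F^2\le M$. Apply (3.3) and Markov's inequality. ∎

**Corollary B.2.** *Let $1\le\ell\le d$ and $\Lambda\ge1$. Suppose a randomized algorithm adaptively chooses at most $M$ real rank-one tensors $\mathbf a$ and observes $\mathbf X\mathbf a$ exactly. Suppose that for every $\mathbf X\in\mathbb R^{\ell\times d}$, it estimates the spectral norm of $\mathbf X$ within a factor $\Lambda$ with probability at least $3/4$. Then*
$$M\ge\frac1{2400\,\Lambda^2\,\mu(1/2)}\ge\frac{(9/8)^{N/2}}{2400\,\Lambda^2}.$$

The case $\ell=1$ covers arbitrary nonlinear estimators of the length of a tensor.

*Proof.* Let $\mathbf G\in\mathbb R^{\ell\times d}$ be standard Gaussian. Let $\mathbf w$ be the longer of $\operatorname{Re}\boldsymbol\theta$ and $\operatorname{Im}\boldsymbol\theta$, and set $\lambda=60\Lambda^2\sqrt d$. We compare the null input $\mathbf G$ with the alternative $\mathbf G+\lambda\mathbf e_1\mathbf w^\top$.

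Since $\mathbb E\|\mathbf G\|\le2\sqrt d$, we have $\|\mathbf G\|\le20\sqrt d$ with probability at least $0.9$. In that case, the alternative has norm greater than $20\Lambda^2\sqrt d$. Let $\mathcal B$ be the event that the output is at most $20\Lambda\sqrt d$. Then $\mathcal B$ has probability at least $0.65$ under the null and at most $0.35$ under the alternative.

Fix $\mathbf w$ and the internal randomness of the algorithm. Apply Gram–Schmidt to the queries to obtain $\mathbf q_1,\dots,\mathbf q_M$, setting $\mathbf q_j=\mathbf 0$ for a redundant or unused query. The transcript is equivalent to the sequence $\mathbf X\mathbf q_j$. Given the past, each nonredundant response is standard Gaussian under the null law $\mathbb P_0$. Under the alternative law $\mathbb P_1$, it is shifted by $\nu_j\mathbf e_1$, where $\nu_j=\lambda\langle\mathbf w,\mathbf q_j\rangle$ is determined by the past.

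Define a third law $\mathbb P_2$ by using the shifts $\nu_j\mathbf 1\{\sum_{i\le j}\nu_i^2\le1/100\}\,\mathbf e_1$. The chain rule bounds the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_2$ by $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

The densities of $\mathbb P_1$ and $\mathbb P_2$ agree on the event $\mathcal E=\{\sum_j\nu_j^2\le1/100\}$. Hence
$$\mathbb P_1(\mathcal B)\ge\mathbb P_2(\mathcal B\cap\mathcal E)\ge\mathbb P_0(\mathcal B)-\mathbb P_0(\mathcal E^c)-\tfrac1{20}.$$
Averaging over $\mathbf w$ and the internal randomness shows that $\mathcal E^c$ has null probability at least $1/4$.

Under the null, the projector $\boldsymbol\Pi$ onto the span of the queries is independent of $\boldsymbol\theta$. Moreover,
$$\sum_j\nu_j^2=\lambda^2\|\boldsymbol\Pi\mathbf w\|^2\le\lambda^2\|\boldsymbol\Pi\boldsymbol\theta\|^2 .$$
Corollary B.1 with $p=1/2$ therefore gives $1/4\le600\,\Lambda^2M\mu(1/2)$.

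Finally, a mode of size $2$ contributes the factor $\sqrt{8/9}$ to $\mu(1/2)$. Increasing its size from $q$ to $q+1$ multiplies this factor by $\sqrt{q(q+1)}/(q+1/2)<1$. So $\mu(1/2)\le(8/9)^{N/2}$. ∎

## Appendix C: Technical Lemmas

This appendix collects the standard facts used above.

**Lemma C.1** ([15, Chapter V]). *Let $p>0$ and $g(x)=x^{p-1}$. Put $g^{[1]}(x,y)=(g(x)-g(y))/(x-y)$, with $g^{[1]}(x,x)=g'(x)$. Let $\mathbf Q$ be positive definite with eigenvalues $\lambda_i$, and let $\mathbf E$ be Hermitian. In an eigenbasis of $\mathbf Q$,*
$$Dg_{\mathbf Q}(\mathbf E)_{ij}=g^{[1]}(\lambda_i,\lambda_j)E_{ij},\qquad\frac{\mathrm d^2}{\mathrm dt^2}\operatorname{tr}(\mathbf Q+t\mathbf E)^p\Big|_{t=0}=p\sum_{i,j}g^{[1]}(\lambda_i,\lambda_j)|E_{ij}|^2.$$
*On $(0,\infty)$, the function $g$ is operator convex for $p\in(0,1]\cup[2,3]$ and operator concave for $p\in[1,2]$.*

**Lemma C.2.** *Let $\mu_{\mathbb R}(p)=\prod_n\mathbb E\big(d_n(\boldsymbol\theta_n)_1^2\big)^p$, with $\boldsymbol\theta_n$ uniform on the unit sphere of $\mathbb R^{d_n}$. Then*
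$$\mu(1+s)\le e^{sK+Ns^2}\quad(s\ge-1),\qquad\mu_{\mathbb R}(1+s)\le e^{sK_{\mathbb R}+Ns^2}\quad(s\ge-\tfrac12).$$
*For $q\ge2$, we have $0<\kappa(q)<\kappa_{\mathbb R}(q)<1$. As $q\to\infty$, $\kappa(q)\to1-\gamma$ and $\kappa_{\mathbb R}(q)\to2-\gamma-\log2$.*

*Proof.* Let $\alpha=1$ in the complex case and $\alpha=1/2$ in the real case. For a uniform unit vector in dimension $q$, the variable $|\theta_1|^2$ has the Beta$(\alpha,\alpha(q-1))$ law. So $Y=q|\theta_1|^2$ satisfies
$$\log\mathbb EY^p=p\log q+\log\frac{\Gamma(\alpha+p)\Gamma(\alpha q)}{\Gamma(\alpha)\Gamma(\alpha q+p)}.$$
At $p=1$, this function vanishes and has derivative $\mathbb E\,Y\log Y$, which equals $\kappa(q)$ or $\kappa_{\mathbb R}(q)$. Its second derivative is at most $\psi'(\alpha+p)\le\pi^2/6<2$ whenever $\alpha+p\ge1$. Taylor's theorem gives both moment bounds. The limits follow from $\psi(x)=\log x+o(1)$.

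Let $\mathbf g,\mathbf g'\in\mathbb R^q$ be independent standard Gaussian vectors. The complex variable $Y$ built from $\mathbf g+\mathrm i\mathbf g'$ is a convex combination of the two real variables built from $\mathbf g$ and $\mathbf g'$. The weights depend only on $\|\mathbf g\|$ and $\|\mathbf g'\|$, so they are independent of those two variables. Strict convexity of $y\log y$ gives $0<\kappa(q)<\kappa_{\mathbb R}(q)$.

The real variable $Y$ is the conditional expectation of $g_1^2$ given the direction of $\mathbf g$. Jensen's inequality gives $\kappa_{\mathbb R}(q)\le\mathbb E\,g_1^2\log g_1^2=2-\gamma-\log2<1$. ∎

**Lemma C.3** (von Bahr–Esseen [16]). *If the $\xi_j$ are independent centered real random variables and $1\le r\le2$, then $\mathbb E|\sum_j\xi_j|^r\le2\sum_j\mathbb E|\xi_j|^r$.*

**Lemma C.4.** *Let $\mathbf Z$ be a fixed nonzero real matrix.*

*(i) For a standard Gaussian vector $\mathbf g$ and $\eta>0$, we have $\mathbb P(\|\mathbf Z\mathbf g\|^2\le\eta\|\mathbf Z\|_F^2)\le2\sqrt\eta$.*

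*(ii) Let $k_0$ be as in Theorem 3.3(b), and let $\mathbf G$ have $k_0$ rows and independent $\mathcal N(0,1/k_0)$ entries. With probability at least $1-\delta/2$,*
$$\big|\|\mathbf G\mathbf Z\|_F^2-\|\mathbf Z\|_F^2\big|\le\tfrac\epsilon3\|\mathbf Z\|_F^2 .$$

*Proof.* Normalize so that the squared singular values $\lambda_i$ of $\mathbf Z$ sum to one. For (i), Markov's inequality bounds the probability by
$$e\,\mathbb Ee^{-\|\mathbf Z\mathbf g\|^2/\eta}=e\prod_i(1+2\lambda_i/\eta)^{-1/2}\le e\sqrt{\eta/2}\le2\sqrt\eta .$$

For (ii), $\|\mathbf G\mathbf Z\|_F^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one, and each is at most $1/k_0$. Bernstein's inequality bounds the failure probability by $2e^{-ck_0\epsilon^2}$ for a universal $c>0$. This is at most $\delta/2$ when $C_0$ is large enough. ∎
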